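# Selecting Hierarchical Models in Factorial Designs: The Limits of Replication and of Sequential Experimentation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of runs needed to select a strongly hierarchical model with pair interactions, when each of $p$ factors has $l$ levels. The errors are normal with known variance $\sigma^2$, and every nonzero effect has root mean square at least a known $\varepsilon$. Runs are counted in units of $\sigma^2/\varepsilon^2$, in the worst case over such models. Our lower bounds hold for every $\varepsilon$. Our upper bounds, and hence the exact orders, assume that $\sigma^2/\varepsilon^2$ exceeds a fixed power of $pl$.

With fixed replications the optimal order is $l\sqrt{\log p}+\log p$, and the standardized group LASSO attains it on a balanced design. With replications drawn at random it falls to $\log p\,\log^2(e+l^2/\log p)$. Any group LASSO tuned without the responses still needs order at least $\sqrt l$ on such designs.

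Our main result is a lower bound for sequential designs. When $p$ is at least a fixed positive power of $l$, choosing each run in the light of all previous responses improves on random replication by at most a constant factor. The bound persists if at most $p^{1+\kappa}$ pairs interact, for any fixed $\kappa>0$. Sequential designs improve the order if and only if $\log p=o(\log l)$.

# Chapter 1. Introduction

## 1.1 Introduction

A factorial experiment with many factors, each having many levels, involves a very large number of parameters. With $p$ factors and $l$ levels there are $\binom p2$ pair interactions, and each has $(l-1)^2$ degrees of freedom. The first question is usually which of these effects are present.

The group LASSO of Yuan and Lin [18] selects whole effects by minimizing

$$\frac12\Big\|Y-\mu 1-\sum_\alpha X_\alpha\beta_\alpha\Big\|_2^2+\sum_\alpha\lambda_\alpha\|\beta_\alpha\|_2, \tag{1.1.1}$$

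where $\alpha$ runs over the effects. Taking the columns of each $X_\alpha$ orthonormal gives the standardized group LASSO of Simon and Tibshirani [16]. Nabipoor Sanjebad [13, Sections 5.5.1 and 6.5.1] examined how replications enter its selection process. He showed that in a balanced design the selection statistic reduces to a chi-square statistic, so that the method behaves like the classical optimal test. We ask how far this can be improved when both the replications and the selection rule are free.

Kiefer [9] observed that a randomly chosen unbalanced design can have greater local power than a balanced one. Sequential sampling offers a further gain, since it removes logarithmic factors in sparse detection; see Haupt, Castro and Nowak [6] and Castro [3]. Jamieson, Haas and Recht [8] found a logarithmic gap between equal and sequential replication in the search for a biased coin. Graf, Thuot and Verzelen [5] detect a vector of unknown sparsity sequentially, with a budget that is optimal up to logarithmic factors. In these sequential problems each observation concerns one coordinate, and any suspicious coordinate can be followed up.

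Interactions are different. One run visits a cell in each of $\binom p2$ tables, but the experimenter chooses only $p$ levels. The tables therefore compete for the follow-up runs. We show that, with many factors, this competition removes the advantage of sequential sampling up to a constant. The minimax theory of hierarchical models by She, Wang and Jiang [15] and Ye and Yang [17] concerns estimation on a given design, and does not address this question.

## 1.2 Overview of the paper

Throughout, $p,l\ge2$ and

$$b=\log p,\qquad L=\log(e+l^2/b),\qquad M=\binom p2\ge p^2/4 .$$

Table 1.1 collects the results. Chapter 2 treats fixed designs and the group LASSO. Chapter 3 constructs randomized and two-stage designs. Chapter 4 contains the main result, Theorem 6. Corollary 1 determines when sequential designs improve the order.

| Procedures | Runs, in units of $\sigma^2/\varepsilon^2$ | Theorem |
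|---|---|---|
| Fixed design | $\asymp l\sqrt b+b$ | 1 |
| Randomized design, group LASSO tuned without the responses | $\gtrsim\sqrt l$ | 2 |
| Randomized design | $\asymp bL^2$ | 3, 5 |
| Sequential design | $\gtrsim b\min(L,b)^2$ | 6 |
| Two-stage design | $\lesssim bL\log(pL)$ | 4 |
| Two-stage design, model known to be additive | $\lesssim bL\log(2L)$ | 4 |

Table 1.1: Worst-case cost of exact selection. The upper bounds require Assumption 1.

## 1.3 Basic concepts and definitions

### 1.3.1 The model

A run at $x\in\{1,\dots,l\}^p$ gives the response $f(x)+\sigma Z$, with a new independent $Z\sim N(0,1)$. Here

$$f(x)=\mu+\sum_g\beta_g(x_g)+\sum_{g<h}\Theta_{g:h}(x_g,x_h),$$

with the usual sum-to-zero constraints. An *effect* $\theta_\alpha$ is one of the tables $\beta_g$ or $\Theta_{g:h}$. It has $N_\alpha=l$ or $N_\alpha=l^2$ cells, and its *size* is $|\theta_\alpha|=\|\theta_\alpha\|_2/\sqrt{N_\alpha}$. There are at most $p^2$ effects.

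The class $\mathcal F(\varepsilon)$ consists of all $f$ with the following properties:

- every effect is zero or has size at least $\varepsilon$;
- strong hierarchy holds, that is, $\Theta_{g:h}\ne0$ implies $\beta_g\neq0$ and $\beta_h\ne0$.

Both $\sigma$ and $\varepsilon$ are known. In the proofs we take $\sigma=1$.

### 1.3.2 Designs

A procedure makes $n$ runs and then selects a set of effects. Its design is

- *fixed*, if the list of runs is deterministic;
- *randomized*, if the list is drawn at random before any response is seen;
- *sequential*, if each run may depend on the earlier responses and on auxiliary randomness.

Let $n_{\rm fix}\ge n_{\rm rand}\ge n_{\rm seq}$ be the smallest $n$ for which a procedure of the given type selects exactly the nonzero effects with probability at least $2/3$, for every $f\in\mathcal F(\varepsilon)$.

A majority vote over a constant number of independent repetitions reduces the error probability to $\delta=10^{-6}$ and preserves the type of design. In all lower bounds except Theorem 2, we therefore assume that the error probability is at most $\delta$.

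The constants $c,C$, and those implied by $\asymp,\lesssim,\gtrsim$, are absolute unless a dependence is indicated.

### 1.3.3 Balanced designs

We call a design *balanced* if, for every set of at most four factors, all level combinations occur equally often. In such a design the spaces of the different effects are orthogonal to one another and to the constants.

Kuperberg, Lovett and Peled [10] proved that orthogonal arrays of strength $t\le p$ exist with at most $(Clp/t)^{Ct}$ rows. Hence balanced designs with at most $(pl)^C$ runs exist. For $p<4$ we use the complete factorial.

Our designs consist of polynomially many parts, each a replicated balanced design. Rounding up to complete replicates adds at most $(pl)^{C_0}$ runs, for an absolute constant $C_0$. The following assumption absorbs this term, and is used for nothing else.

**Assumption 1.** *The effects are weak, in the sense that $\sigma^2/\varepsilon^2\ge(pl)^{C_0}$.*

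### 1.3.4 Tail bounds

If $H$ is a sum of independent indicators and $x>0$, then

$$P(H\le EH/2)\le e^{-EH/8},\qquad P(H\ge x)\le(e\,EH/x)^x. \tag{1.3.1}$$

We also use $P(|Z|>x)\le e^{-x^2/2}$, and the bound of Laurent and Massart [11],

$$P\big(|\chi^2_d-d|>2\sqrt{dt}+2t\big)\le2e^{-t}. \tag{1.3.2}$$

# Chapter 2. Group LASSO and Fixed Replication

## 2.1 Introduction

In this chapter we show that no fixed design, with any selection rule, improves the order attained by the standardized group LASSO on a balanced design. The argument is the classical one for testing a normal mean; see Baraud [1]. We then show that the cost of the group LASSO remains polynomial in $l$ on randomized designs.

## 2.2 Perturbing an additive model

Most of our lower bounds use functions of the form

$$f(x)=f_0(x)+\sum_{g<h}\xi_{g:h}(x_g,x_h), \tag{2.2.1}$$

where the tables $\xi_{g:h}$ range over a finite set. We take $f_0$ additive, with main effects so large that every main effect of every such $f$ has size at least $\varepsilon$. Strong hierarchy then holds automatically. The interaction of the pair $\alpha$ is $\Pi\xi_\alpha$, where $\Pi$ is the orthogonal projection on tables with zero row and column sums.

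We write $\hat A$ for the set of selected pairs, and $r_{\alpha,\nu}$ for the number of runs in cell $\nu$ of pair $\alpha$.

**Lemma 1.** *Let $\xi$ be a $k\times k$ table, $k\ge16$, with independent symmetric entries $\pm a$ in $s$ given cells and zeros elsewhere. Then $P(\|\Pi\xi\|_2^2<sa^2/2)\le e^{-s/16}$.*

Proof.

We have $\|(I-\Pi)\xi\|_2^2=a^2z^TDz$, where $z$ is the vector of signs and $D$ is a principal submatrix of $I-\Pi$. The eigenvalues of $D$ lie in $[0,1]$, and $\operatorname{tr}D\le2s/k$. For an independent standard normal vector $G$,

$$Ee^{z^TDz/4}=Ee^{G^TD^{1/2}z/\sqrt2}\le Ee^{G^TDG/4}=\det(I-D/2)^{-1/2}\le e^{s/k}.$$

Hence $P(z^TDz>s/2)\le e^{s/k-s/8}\le e^{-s/16}$. □

**Lemma 2.** *Every sequential procedure needs $n\ge cb\,\sigma^2/\varepsilon^2$, even if at most one pair interacts.*

Proof.

Let $P_0$ be the law under $f_0$. The events $\{\hat A=\{\alpha\}\}$ are disjoint errors under $P_0$. Thus some pair $\alpha$ satisfies

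$$P_0(\hat A=\{\alpha\})\le\delta/M. \tag{2.2.2}$$

Take $v\in\{0,\pm1\}^l$ with sum zero and at most one zero entry. Let $P_1$ be the law with $\xi_\alpha=2\varepsilon vv^T$ and all other tables zero. This interaction has size at least $\varepsilon$. Each run contributes at most $2\varepsilon^2$ to the Kullback–Leibler divergence, so

$$2n\varepsilon^2\ge \mathrm{KL}(P_1\|P_0)\ge(1-\delta)\log(M/\delta)-\log2\ge b.\quad\square$$

## 2.3 Fixed designs

**Theorem 1.** *We have $n_{\rm fix}\ge c(l\sqrt b+b)\sigma^2/\varepsilon^2$. Under Assumption 1, the standardized group LASSO with suitable weights attains this order on a balanced design.*

Proof.

*1. Lower bound.* By Lemma 2, it suffices to obtain the term $l\sqrt b$ for $l\ge16$. Take $\alpha$ as in (2.2.2). Its $\lceil l^2/2\rceil$ least replicated cells have $r_{\alpha,\nu}\le2n/l^2$. Put independent symmetric entries $\pm2\varepsilon$ in these cells, and let $P_1$ be the resulting mixture. Lemma 1 gives $P_1(\hat A=\{\alpha\})\ge1/2$. With the product taken over the chosen cells,

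$$E_0\Big(\frac{dP_1}{dP_0}\Big)^2=\prod_\nu\cosh(4\varepsilon^2r_{\alpha,\nu})\le\exp(16n^2\varepsilon^4/l^2).$$

The Cauchy–Schwarz inequality yields $16n^2\varepsilon^4/l^2\ge\log(M/(4\delta))\ge b$.

*2. Upper bound.* Let the columns of $X_\alpha$ be an orthonormal basis of the sum-to-zero space of effect $\alpha$, which has dimension $d_\alpha\le l^2$. By orthogonality, (1.1.1) selects $\alpha$ exactly when $\|X_\alpha^TY\|_2>\lambda_\alpha$. Moreover,

$$\|X_\alpha^TY\|_2^2=n|\theta_\alpha|^2+2\sqrt n\,|\theta_\alpha|Z_\alpha+V_\alpha,\qquad Z_\alpha\sim N(0,1),\quad V_\alpha\sim\chi^2_{d_\alpha}.$$

Put $t=\log(9p^2)$ and $\lambda_\alpha^2=d_\alpha+2\sqrt{d_\alpha t}+2t$. With probability at least $2/3$, every effect satisfies $|Z_\alpha|\le\sqrt{2t}$ and $|V_\alpha-d_\alpha|\le2\sqrt{d_\alpha t}+2t$. On this event the selection is correct once $n\varepsilon^2\ge C(l\sqrt t+t)$. □

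## 2.4 The selection process under random replication

**Theorem 2.** *Let the design be randomized. Let the matrices $X_\alpha$ and the weights $\lambda_\alpha>0$ in (1.1.1) depend arbitrarily on the design, but not on the responses. If a minimizer selects the correct effects with probability at least $2/3$ throughout $\mathcal F(\varepsilon)$, then $n\ge c\sqrt l\,\sigma^2/\varepsilon^2$.*

Proof.

Let $X_1$ belong to the first main effect. Since $\mu$ is not penalized, we may center all columns. Put $Q=X_1X_1^T$. By the KKT conditions, $Y^TQY\le\lambda_1^2$ if nothing is selected, and $Y^TQY>\lambda_1^2$ if exactly the first main effect is selected.

Compare $f=0$ with $f(x)=a\,1\{x_1=i\}$, where $i$ is uniform and $a^2=\varepsilon^2l^2/(l-1)\le2l\varepsilon^2$. The latter function has a single nonzero effect, of size $\varepsilon$. The probabilities of $\{Y^TQY>\lambda_1^2\}$ in the two cases must differ by at least $1/3$.

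Condition on the design, $Q$ and $\lambda_1$. If $Q=0$, the two probabilities agree. Otherwise rescale so that $\|Q\|_F=1$. Let $r_i$ be the replication of level $i$, and let $v_i$ be the normalized indicator of its runs, with $v_i=0$ if $r_i=0$. The mean of $Y$ under the alternative is $w=a\sqrt{r_i}\,v_i$.

We have $\sum_i\|Qv_i\|_2^2\le1$, and hence $\sum_iv_i^TQv_i\le\sqrt l$. Put $\gamma^2=2n\varepsilon^2/\sqrt l$, and suppose that $\gamma\le1$. With $Z$ the error vector, the Cauchy–Schwarz inequality gives

$$E\sqrt{w^TQw}\le\frac al\sqrt{n\sqrt l}\le\gamma,\qquad E|w^TQZ|\le\frac al\sqrt n\le\gamma .$$

By Markov's inequality, $|(w+Z)^TQ(w+Z)-Z^TQZ|\le3\sqrt\gamma$ except with probability at most $2\sqrt\gamma$.

Carbery and Wright [2] proved that $P(|F|\le t\sqrt{EF^2})\le C\sqrt t$ for every nonzero quadratic polynomial $F$ in independent standard normal variables. Since $Z^TQZ$ has variance 2, it falls within $3\sqrt\gamma$ of the threshold with probability at most $C\gamma^{1/4}$. Averaging over the design gives $1/3\le2\sqrt\gamma+C\gamma^{1/4}$. Hence $\gamma\ge c$. □

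# Chapter 3. Randomized and Two-Stage Designs

## 3.1 Introduction

An effect may be spread over all its cells or concentrated in a few. The first case calls for few cells with many replications, and the second for many cells with few replications. Dividing the budget over all intermediate scales is an idea of Levin [12]; see Goldreich [4]. Related subsampling schemes appear in [3] and [5]. We apply the idea to all effects at once, by running two-level designs on randomly chosen levels.

## 3.2 Screening and two-level blocks

A preliminary balanced experiment detects the effects with very large entries.

**Lemma 3.** *Under Assumption 1, there is a rule that flags effects using a balanced design with at most $CbL\sigma^2/\varepsilon^2$ runs, and has the following property with probability at least $0.9$. No zero effect is flagged, and every unflagged effect can be written as*

$$\theta_\alpha=\theta'+\theta'',\qquad|\theta'|\le\varepsilon/8,\qquad\max_\nu|\theta''_\nu|\le e^{L/2}\varepsilon/8. \tag{3.2.1}$$

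Proof.

Let $m=\lceil b\rceil$. Let $\|\cdot\|_{(m)}$ be the Euclidean norm of the $\min(m,N_\alpha)$ entries of largest absolute value. With $n_1$ runs, the least squares estimate is $\hat\theta_\alpha=\theta_\alpha+\sqrt{N_\alpha/n_1}\,G_\alpha$, where $G_\alpha$ is centered normal with covariance at most $I$.

There are at most $e^{m(1+L)}$ sets of $\min(m,N_\alpha)$ cells. By (1.3.2) and a union bound, with probability at least $0.9$ we have $\|G_\alpha\|_{(m)}^2\le CbL$ for all $\alpha$. For a suitable $n_1\asymp bL/\varepsilon^2$, this gives

$$\|\hat\theta_\alpha-\theta_\alpha\|_{(m)}\le\sqrt{N_\alpha}\,\varepsilon/16.$$

Flag $\alpha$ when $\|\hat\theta_\alpha\|_{(m)}>\sqrt{N_\alpha}\,\varepsilon/16$. Then no zero effect is flagged, and an unflagged effect has $\|\theta_\alpha\|_{(m)}\le\sqrt{N_\alpha}\,\varepsilon/8$. Let $\theta'$ consist of the entries counted in this norm. Every remaining entry is at most $l\varepsilon/(8\sqrt b)\le e^{L/2}\varepsilon/8$ in absolute value. □

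A *block of length $t$* is constructed as follows. For every factor $g$, draw two independent uniform levels $i_g,i_g'$, independently over the factors, and code them by $z_g=1$ and $z_g=-1$. Then run a balanced two-level design with at least $t$ runs.

Within the block, $f$ is a polynomial of degree two in the signs $z_g$. Let $\psi_g$ be the coefficient of $z_g$, and $\psi_{g:h}$ that of $z_gz_h$. Given the levels, the least squares estimate $\hat\psi_\alpha$ is normal, with mean $\psi_\alpha$ and variance at most $1/t$.

Call a nonzero effect *maximal* if it is an interaction, or if it is the main effect of a factor with no nonzero interaction.

**Lemma 4.** *Let $f\in\mathcal F(\varepsilon)$. If $\theta_\alpha=0$, then $\psi_\alpha=0$ in every block. If $\theta_\alpha$ is maximal and satisfies (3.2.1), then*

$$E\big[\psi_\alpha^2\,;\ |\psi_\alpha|\le e^{L/2}\varepsilon/4\big]\ge\varepsilon^2/16 .$$

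Proof.

For an interaction $\Theta=\Theta_{g:h}$,

$$\psi_{g:h}=\tfrac14\big[\Theta(i_g,i_h)-\Theta(i_g,i_h')-\Theta(i_g',i_h)+\Theta(i_g',i_h')\big].$$

If factor $g$ has no nonzero interaction, then $\psi_g=\frac12[\beta_g(i_g)-\beta_g(i_g')]$. By strong hierarchy this formula applies whenever $\beta_g=0$. The first statement follows.

For a maximal effect, the sum-to-zero constraints cancel all cross terms, so $E\psi_\alpha^2\ge|\theta_\alpha|^2/4\ge\varepsilon^2/4$. Applying the same formulas to $\theta'$ and $\theta''$ gives $\psi_\alpha=\psi'+\psi''$, with $E\psi'^2\le\varepsilon^2/64$ and $|\psi''|\le e^{L/2}\varepsilon/8$.

On the event $|\psi_\alpha|>e^{L/2}\varepsilon/4$ we have $|\psi_\alpha|\le2|\psi'|$. This event therefore contributes at most $\varepsilon^2/16$ to $E\psi_\alpha^2$. □

## 3.3 The proposed method

Put $J=\lceil2L\rceil$ and $B=\lceil64\log(20p^2)\rceil$. For $j=0,\dots,J$, let

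$$u_j^2=2^{j-5}\varepsilon^2,\qquad t_j=16(j+3)/u_j^2 .$$

The method has four steps.

(i) Flag effects as in Lemma 3.

(ii) For each scale $j$, run $2^jB$ independent blocks of length $t_j$.

(iii) Call a block of scale $j$ a *hit* for $\alpha$ if $|\hat\psi_\alpha|>u_j/2$. Flag every effect with at least $B/16$ hits in total.

(iv) Select the flagged effects, together with both main effects of every flagged interaction.

**Theorem 3.** *Under Assumption 1, $n_{\rm rand}\le CbL^2\sigma^2/\varepsilon^2$.*

Proof.

All runs can be drawn in advance. The blocks have total length

$$\frac{512B}{\varepsilon^{2}}\sum_{j\le J}(j+3)\le \frac{CbL^2}{\varepsilon^2}.$$

Suppose that $\theta_\alpha=0$. A block of scale $j$ is a hit with probability at most $e^{-t_ju_j^2/8}=e^{-2j-6}$. The expected number of hits is therefore at most $2Be^{-6}$. By (1.3.1), step (iii) flags $\alpha$ with probability at most $(32e^{-5})^{B/16}\le e^{-B/16}$.

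Suppose that $\theta_\alpha$ is maximal and satisfies (3.2.1). Since $2^J>e^L$, whenever $u_0\le|\psi_\alpha|\le e^{L/2}\varepsilon/4$, the largest $j\le J$ with $u_j\le|\psi_\alpha|$ satisfies $2^j>16\psi_\alpha^2/\varepsilon^2$. By Lemma 4,

$$\sum_j2^jP(|\psi_\alpha|\ge u_j)\ge1-16u_0^2/\varepsilon^2=1/2 .$$

A block with $|\psi_\alpha|\ge u_j$ is a hit with probability at least $1/2$. We use only the weaker value $1/4$, so that the argument also applies in the next section. The expected number of hits is then at least $B/8$. By (1.3.1), step (iii) fails to flag $\alpha$ with probability at most $e^{-B/64}\le1/(20p^2)$.

Together with Lemma 3, this shows that with probability at least $0.8$, all maximal effects are flagged and no zero effect is flagged. Step (iv) then gives the correct model. □

## 3.4 The effect of a second stage

As in distilled sensing [6], one can shorten the blocks and repeat only those that look promising.

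**Theorem 4.** *Under Assumption 1, a two-stage design gives*

$$n_{\rm seq}\le CbL\log(pL)\,\sigma^2/\varepsilon^2.$$

*If $f$ is known to be additive, then $CbL\log(2L)\,\sigma^2/\varepsilon^2$ runs in two stages suffice.*

Proof.

Put $R=p^2$ in general. In the additive case put $R=1$ and consider main effects only. Let $j_0=\lceil\log_2(R(J+3))\rceil$.

*1. The first stage.* Carry out steps (i) and (ii), but give the blocks of scale $j$ the length $16(\min(j,j_0)+3)/u_j^2$. This takes at most $CbL(j_0+3)/\varepsilon^2$ runs. For $j\le j_0$, hits are defined as before.

For $j>j_0$, effect $\alpha$ *requests* a block if $|\hat\psi_\alpha|>u_j/2$. The cost of this request is $t_j$, and $t_j\le T:=512/(R\varepsilon^2)$. An effect whose requests cost more than $TB$ in total is flagged immediately, and its requests are discarded.

*2. The second stage.* Each remaining request is run afresh with length $t_j$, on the same levels. It counts as a hit for the requesting effect if the new estimate also exceeds $u_j/2$ in absolute value.

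In general we serve the effects one after another, at total length at most $p^2TB=512B/\varepsilon^2$. In an additive model, $\psi_g$ depends only on the two levels of factor $g$. All factors can then be served simultaneously: in each replicate of the two-level design, every factor uses the levels of its own current request. Apart from rounding, the length is at most $TB=512B/\varepsilon^2$.

*3. The error probability.* A zero effect requests each block of scale $j>j_0$ independently, with probability at most $e^{-2j_0-6}$. Its total cost $W$ satisfies

$$EW\le512B(J+3)^2e^{-2j_0-6}/\varepsilon^2\le e^{-6}TB .$$

The summands of $W$ lie in $[0,T]$, so

$$P(W>TB)\le\exp\{-B+(e-1)EW/T\}\le e^{-B/2}.$$

For the hits, imagine that the discarded requests are also carried out. This does not change which effects are flagged. For a given effect, the blocks then produce hits independently. The probability of a hit is at most $e^{-2j-6}$ for a zero effect, and at least $1/4$ when $|\psi_\alpha|\ge u_j$. The proof of Theorem 3 applies, and the total error probability is at most $0.1+2p^2e^{-B/64}\le0.2$. □

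# Chapter 4. Lower Bounds for Randomized and Sequential Designs

## 4.1 Introduction

We give each interaction its own random degree of sparsity. An interaction is called hidden if none of its nonzero cells receives enough replications to stand out from the noise. Lemma 5 shows that a correct procedure can leave only a few interactions hidden. Lemma 6 shows that a design which is too small, and is chosen in advance, leaves many.

The step to sequential designs is Lemma 7. When $p$ is large, every design of that size leaves many interactions hidden, even one chosen with full knowledge of $f$.

## 4.2 A random hierarchical model

Fix $\kappa\in(0,1]$, and put $\eta=\kappa/8$ and $\omega=p^{\kappa-1}/2$. We treat two cases together:

- (R) $\kappa=1$ and $k=l$, for randomized designs;
- (S) $k=\min(l,\lfloor p^{\kappa/4}\rfloor)$, for sequential designs.

Put $N=k^2$ and $K=\log(N/b)$. In this section and in Lemmas 5–7, we assume that $K\ge K_0(\kappa)$, a sufficiently large constant. Then $k\ge16$. In case (S), $p$ is also as large as we wish, because $p^{\kappa/2}\ge N\ge e^K\log2$.

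Divide the levels of each factor into $k$ classes, each containing at least $l/(2k)$ levels. In this chapter a *cell* is a pair of classes, and the counts $r_{\alpha,\nu}$ refer to these $N$ cells. A $k\times k$ table $\xi$ defines an $l\times l$ table that is constant on cells. The interaction component of the latter corresponds to $\xi$ minus an additive $k\times k$ table. Its squared size is therefore at least $\|\Pi\xi\|_2^2/(4N)$.

Let $\mathcal J$ be the set of integers in $[0.7K,0.9K]$, so that $|\mathcal J|\ge K/10$. For $j\in\mathcal J$ define

$$q_j=e^{-j},\qquad a_j^2=\frac{16\varepsilon^2}{q_j},\qquad\tau_j=\frac{K}{10a_j^2}=\frac{Kq_j}{160\varepsilon^2}.$$

We draw the tables in (2.2.1) independently over the pairs. A pair is *active* with probability $\omega$; otherwise its table is zero. An active pair draws a scale $j$ uniformly from $\mathcal J$. Its entries are then independent, equal to $a_j$ or $-a_j$ with probability $q_j/2$ each, and zero otherwise. Let $A$ be the set of active pairs.

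We check that this model usually lies in $\mathcal F(\varepsilon)$. By (1.3.1) and Lemma 1, an active table has at least $Nq_j/2$ nonzero entries and satisfies $\|\Pi\xi\|_2^2\ge4N\varepsilon^2$, except with probability at most $2e^{-Nq_j/32}$. Since $Nq_j\ge be^{K/10}$, the probability that some active pair has an interaction of size below $\varepsilon$ is at most $p^{2-e^{K/10}/32}\le\delta$.

Also $P(|A|>p^{1+\kappa})\le\delta$. This is trivial in case (R). In case (S) it follows from (1.3.1), because $E|A|\le p^{1+\kappa}/4$.

Consequently, a procedure with error probability at most $\delta$ on the members of $\mathcal F(\varepsilon)$ having at most $p^{1+\kappa}$ interactions satisfies

$$P(\hat A\ne A)\le3\delta. \tag{4.2.1}$$

## 4.3 Hidden interactions

An active pair $\alpha$ of scale $j$ is *hidden* by a list of runs if $r_{\alpha,\nu}\le\tau_j$ for every nonzero cell $\nu$ of its table. Let $U$ be the number of pairs hidden by the runs that the procedure makes.

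The next proof uses a truncated second moment, in the manner of Ingster [7]. We truncate on the replications, and this allows them to depend on the responses.

**Lemma 5.** *Every sequential procedure satisfying (4.2.1) has*

$$E[U\,;\,\hat A=A]\le\omega\sqrt{6\delta Mp^\eta}.$$

Proof.

Fix a pair $\alpha$. Let $P_\alpha$ be the joint law of the other pairs, the auxiliary randomness and the data, given that $\alpha$ is inactive. Let $S_\nu$ be the sum, over the runs in cell $\nu$ of $\alpha$, of the responses minus the values of (2.2.1) with $\xi_\alpha$ omitted. Giving $\alpha$ the table $\xi$ produces the likelihood ratio

$$\ell_\xi=\exp\Big(\sum_\nu\xi_\nu S_\nu-\frac12\sum_\nu\xi_\nu^2r_{\alpha,\nu}\Big).$$

This holds for sequential designs, because the rules for choosing the runs are the same under both laws. In particular, $E_\alpha\ell_\xi=1$ for every fixed table $\xi$.

Average over tables $\xi$ of scale $j$, with the data held fixed, to define

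$$\Lambda_j=E_\xi\big[\ell_\xi\,1\{r_{\alpha,\nu}\le\tau_j\text{ for all }\nu\in\operatorname{supp}\xi\}\big].$$

Let $\Lambda$ be the mean of the $\Lambda_j$ over $\mathcal J$. Let $D_\alpha$ be the event $\{\hat A=A\cup\{\alpha\}\}$, which is determined by the output and the other pairs. Then

$$P(\alpha\text{ is hidden},\ \hat A=A)=\omega E_\alpha[\Lambda\,;D_\alpha]. \tag{4.3.1}$$

For two tables $\xi,\xi'$ of scale $j$,

$$\ell_\xi\ell_{\xi'}=\ell_{\xi+\xi'}\exp\Big(\sum_\nu\xi_\nu\xi'_\nu r_{\alpha,\nu}\Big).$$

On the truncation event, the last exponent is at most $(K/10)\,|\operatorname{supp}\xi\cap\operatorname{supp}\xi'|$. This bound does not involve the data, and $E_\alpha\ell_{\xi+\xi'}=1$. For independent $\xi,\xi'$, the size of the intersection is binomial with parameters $N$ and $q_j^2$. Therefore

$$E_\alpha\Lambda_j^2\le(1+q_j^2e^{K/10})^N\le\exp(be^{-0.3K})\le p^\eta .$$

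By convexity, $E_\alpha\Lambda^2\le p^\eta$.

The events $\{\alpha\notin A\}\cap D_\alpha$ are disjoint subsets of $\{\hat A\ne A\}$. Since $1-\omega\ge1/2$, (4.2.1) gives $\sum_\alpha P_\alpha(D_\alpha)\le6\delta$. Summing (4.3.1) and applying the Cauchy–Schwarz inequality twice,

$$E[U\,;\,\hat A=A]\le\omega\sum_\alpha\sqrt{p^\eta P_\alpha(D_\alpha)}\le\omega\sqrt{6\delta Mp^\eta}.\quad\square$$

Put $U_0=M\omega p^{-\eta}/2$. We have $\sqrt M\ge p/2$ and $3\eta/2<1$. By Lemma 5 and Markov's inequality, every procedure satisfying (4.2.1) has

$$P(U\ge U_0)\le3\delta+\frac{2\sqrt{6\delta}\,p^{3\eta/2}}{\sqrt M}\le3\delta+4\sqrt{6\delta}<\frac1{16}. \tag{4.3.2}$$

We shall contradict this inequality when

$$n\varepsilon^2\le c_1bK^2,\qquad c_1=\eta/12800. \tag{4.3.3}$$

**Lemma 6.** *Assume (4.3.3). Let $w_\nu\ge0$ be deterministic numbers with $\sum_\nu w_\nu\le2n$. With probability at least $p^{-\eta}$, the scale $j$ and table $\xi$ of an active pair satisfy $w_\nu\le\tau_j$ for all $\nu\in\operatorname{supp}\xi$.*

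Proof.

Let $H_j$ be the number of cells with $w_\nu>\tau_j$. The $\tau_j$ form a geometric sequence with ratio $1/e$, so

$$\sum_j\tau_jH_j=\sum_\nu\ \sum_{j:\,\tau_j<w_\nu}\tau_j\le2\sum_\nu w_\nu\le4n .$$

Hence $\sum_jq_jH_j\le640n\varepsilon^2/K$. Using $1-q_j\ge e^{-2q_j}$ and Jensen's inequality, the required probability is

$$\frac1{|\mathcal J|}\sum_j(1-q_j)^{H_j}\ge\exp\Big(-\frac2{|\mathcal J|}\sum_jq_jH_j\Big)\ge\exp\Big(-\frac{12800\,n\varepsilon^2}{K^2}\Big)\ge p^{-\eta}.\quad\square$$

## 4.4 Randomized designs

**Theorem 5.** *For all $p,l\ge2$ and $\varepsilon>0$, we have $n_{\rm rand}\ge cbL^2\sigma^2/\varepsilon^2$.*

Proof.

If $L$ is bounded by a constant, Lemma 2 suffices. Otherwise take case (R), where $K\ge L/2\ge K_0(1)$, and suppose that (4.3.3) holds.

The design is independent of the tables. Given the design, $U$ is a sum of independent indicators. By Lemma 6 with $w_\nu=r_{\alpha,\nu}$, its conditional mean is at least $2U_0\ge p^{15/8}/8>1/3$. Its conditional variance is at most its conditional mean. The Paley–Zygmund inequality gives

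$$P(U\ge U_0)\ge\frac14\cdot\frac{1/3}{1+1/3}=\frac1{16}.$$

This contradicts (4.3.2). Hence $n\varepsilon^2>c_1bK^2\ge c_1bL^2/4$. □

## 4.5 Sequential designs

For a sequential design, the replications depend on the tables, and Lemma 6 does not apply directly. We show that all large replication counts are controlled by a short list of runs. There are so few short lists that a union bound covers them all. The reduction by sampling is Maurey's empirical method [14].

**Lemma 7.** *In case (S), assume (4.3.3). With probability at least $1/2$ over the random model, every list of $n$ runs hides at least $U_0$ pairs.*

Proof.

*1. Shortening a list.* Let $\tau_*=\min_j\tau_j$. By (4.3.3) and $N=be^K$,

$$\frac{\tau_*}n\ge\frac{e^{-0.9K}}{160c_1bK}=\frac{e^{K/10}}{160c_1K}\cdot\frac1N\ge\frac1N .$$

Take any list of $n$ runs, and sample $m=\lceil8N\log(2MN)\rceil$ of them with replacement. Let $\tilde r_{\alpha,\nu}$ be the cell counts of the sample, and put $w_{\alpha,\nu}=2n\tilde r_{\alpha,\nu}/m$. Then $\sum_\nu w_{\alpha,\nu}=2n$ for every pair.

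If $r_{\alpha,\nu}>\tau_*$, then $\tilde r_{\alpha,\nu}$ is binomial with mean at least $m/N$. By (1.3.1),

$$P(w_{\alpha,\nu}<r_{\alpha,\nu})\le e^{-m/(8N)}\le\frac1{2MN}.$$

There are $MN$ cells in all. Thus some list of $m$ runs satisfies

$$w_{\alpha,\nu}\ge r_{\alpha,\nu}\quad\text{whenever }r_{\alpha,\nu}>\tau_*. \tag{4.5.1}$$

Say that a list of $m$ runs *misses* an active pair $\alpha$ of scale $j$ if $w_{\alpha,\nu}\le\tau_j$ on the support of its table. By (4.5.1), every pair missed by the short list is hidden by the original list.

*2. Counting the short lists.* Fix a list of $m$ runs. By Lemma 6, it misses the pairs independently, each with probability at least $\omega p^{-\eta}$. By (1.3.1), it misses fewer than $U_0$ pairs with probability at most $e^{-U_0/4}$.

Only the classes of the levels matter, so there are at most $k^{pm}$ lists to consider. Since $N\le p^{\kappa/2}$,

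$$pm\log k\le Cp^{1+\kappa/2}\log^2p,\qquad\text{whereas}\qquad U_0\ge p^{1+7\kappa/8}/16 .$$

For large $p$ we therefore have $k^{pm}e^{-U_0/4}\le1/2$. Outside an event of this probability, every short list misses at least $U_0$ pairs. Part 1 completes the proof. □

**Theorem 6.** *Let $\kappa\in(0,1]$, $p,l\ge2$ and $\varepsilon>0$. Suppose that a sequential procedure with $n$ runs selects the correct effects with probability at least $2/3$, for every $f\in\mathcal F(\varepsilon)$ with at most $p^{1+\kappa}$ nonzero interactions. Then*

$$n\ge c(\kappa)\,b\,\min(L,b)^2\,\frac{\sigma^2}{\varepsilon^2}.$$

*In particular, $n_{\rm seq}\ge cb\min(L,b)^2\sigma^2/\varepsilon^2$.*

Proof.

If $\min(L,b)$ is bounded by a constant depending on $\kappa$, Lemma 2 suffices. Otherwise take case (S). If $k=l$, then $K\ge L/2$. If $k<l$, then

$$K\ge\kappa b/2-\log(4b)\ge\kappa b/4.$$

In both cases $K\ge(\kappa/4)\min(L,b)\ge K_0(\kappa)$.

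Suppose that (4.3.3) holds. The event in Lemma 7 concerns every list of runs, and hence also the list that the procedure produces. Thus $P(U\ge U_0)\ge1/2$, contrary to (4.3.2). Therefore $n\varepsilon^2>c_1bK^2$. □

**Corollary 1.** *Suppose that Assumption 1 holds.*

*(i) If $p\ge l^\gamma$ for a fixed $\gamma>0$, then, with constants depending only on $\gamma$,*

$$n_{\rm seq}\asymp n_{\rm rand}\asymp\frac{\sigma^2}{\varepsilon^2}\,\log p\,\log^2\Big(e+\frac{l^2}{\log p}\Big).$$

*(ii) Along any sequence of problems, $n_{\rm seq}/n_{\rm rand}\to0$ if and only if $\log p/\log l\to0$.*

Proof.

Theorems 3–6 give $n_{\rm rand}\asymp bL^2\sigma^2/\varepsilon^2$ and

$$c\min(1,b/L)^2\le\frac{n_{\rm seq}}{n_{\rm rand}}\le\min\Big(1,\ C\,\frac{b+\log L}{L}\Big).$$

We always have $L\le C\log l$. This proves (i) and the necessity in (ii). If $b/\log l\to0$, then $l\to\infty$ and $L\sim2\log l$, so the upper bound tends to zero. □

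# Chapter 5. Conclusion

## 5.1 How far can the balanced group LASSO be improved?

Take $p=l$, suppose that Assumption 1 holds, and count runs in units of $\sigma^2/\varepsilon^2$. The standardized group LASSO on a balanced design needs order $l\sqrt{\log l}$, and no fixed design does better. Random replication reduces this to order $\log^3l$, which no group LASSO covered by Theorem 2 can reach. No sequential procedure improves the order $\log^3l$.

## 5.2 Why do sequential designs lose their advantage?

The number of factors alone is not the reason. For additive models with $p=l\to\infty$, Theorem 4 gives the smaller bound $\log^2l\,\log\log l$, because each factor can follow up its own levels.

With interactions, the large replication counts in Lemma 7 are controlled by about $p^{1+\kappa/2}$ choices of levels, up to logarithmic factors. They have to serve about $p^{1+\kappa}$ independent tables. A design has too little freedom to be fitted to all of them.

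## 5.3 What remains to be done?

When $\log p=o(\log l)$, we have shown that sequential designs improve the order, but we have not determined the improved order. Theorem 6 also gives no bound of the same order for models with only $O(p)$ interactions. Finally, our upper bounds concern weak effects, for which the number of runs exceeds the number of parameters. Matching bounds for supersaturated designs would require a different construction.
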